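# Explaining Models with Few Rules: Tight Bounds for Local and Global Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordyniak, Paesani, Rychlicki and Szeider showed that smallest abductive and contrastive explanations, both local and global, are fixed-parameter tractable for tree and rule ensembles with few rules in total. One meta-theorem covers all of these problems. We ask whether they are equally expensive, and show that they are not. For ensembles with $t$ rules, the optimal dependence on $t$ under the Exponential Time Hypothesis is $2^{\Theta(t)}$ for local contrastive explanations, $2^{\Theta(t\log t)}$ for global explanations, and $2^{2^{\Theta(t)}}$ for local abductive explanations. The last bound holds even for constant-factor approximation and for rules without negations. For such rules, global explanations take only single-exponential time. We also determine the optimal dependence for single decision sets and single decision lists, which turn out to differ.

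## 1 Introduction

A classifier that consists of a few if-then rules is usually considered easy to explain, even if the rules mention many features. Ordyniak, Paesani, Rychlicki and Szeider [1] gave this intuition a formal basis. Let $t$ be the total number of rules in an ensemble, where a decision tree contributes one rule for each leaf of its less frequent class. By [1, Corollaries 7 and 15], a smallest explanation of each of four standard types can be found in time $f(t)$ times a polynomial.

These results come from a logical meta-theorem, which treats the four types alike and gives no explicit $f$. This raises the question of the present paper: *how fast does the cost of each type of explanation grow with the number of rules?*

### Our Approach

Every model that we consider first evaluates $t$ conjunctions and then combines the outcomes. Most of our algorithms use only this fact. We match each running time by a lower bound under the Exponential Time Hypothesis (ETH). For ensembles, the lower bounds already hold when each member tests a single conjunction.

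### Technical Contributions

Our main results concern ensembles.

- *Local abductive explanations need double-exponential time.* A vote among $O(\log n)$ negation-free rules can encode any $n$-vertex hypergraph with edges of a fixed size. This excludes every constant-factor approximation in time $2^{2^{o(t)}}$.
- *Global explanations are exponentially cheaper.* A smallest global explanation is within $O(t)$ literals of one of $4^t$ candidates. This gives time $2^{O(t\log t)}$, which is optimal.
- *The factor $\log t$ is caused by negations.* If no feature occurs with both signs, global explanations take time $2^{O(t)}$. The proof rests on a counting lemma for set systems.

For single models, the cost of abductive explanations is $2^{\Theta(t)}$ for decision sets and $2^{\Theta(t\log t)}$ for decision lists. These two models have identical entries in the classification of [1].

### Broader Impact

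The bounds show how many rules a model can have before explaining it becomes intractable. For ensembles with logarithmically many negation-free rules, smallest global explanations take polynomial time, while smallest local abductive explanations are NP-hard to approximate. Our algorithms also apply to weighted and multi-class ensembles. For this parameterization, they settle two extensions left open in [1].

The comparison of models by the complexity of their explanations goes back to Barceló et al. [2]. Ignatiev and Marques-Silva [3] proved hardness for decision lists and sets. Bassan et al. [4] parameterized ensembles by the number of members and, separately, by their size. Local and global explanations are compared in [5] under a different notion of "global", namely a feature set that is sufficient for every example. To our knowledge, the optimal dependence on $t$ has not been determined before.

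Several ingredients have precedents. Umans [6] used the proximity of a shortest implicant of a DNF to a single term, and Lemma 5 extends this idea to arbitrary functions of terms. Theorem 9 is the algorithmic form of the known bound on the number of prime implicants of a $t$-term DNF (see [7]). The encoding in Lemma 7 is in the style of Kleitman and Winston [8]. Double-exponential lower bounds through reductions with a logarithmic parameter appear in [9, 10]. Our reductions also use superimposed codes [11] and the grouping and colouring technique of [12].

Sections 2 and 3 fix the terminology, and Section 4 summarises the results. Section 5 contains the algorithms and Section 6 the lower bounds. We conclude in Section 7.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$, and logarithms are binary. The notation $O^*$ hides factors polynomial in the input size. We use the estimate

$$\sum_{i\le s}\binom bi\le (3b/s)^s\qquad\text{for }1\le s\le b. \tag{1}$$

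### 2.1 Complexity Assumptions

The ETH states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O^*(2^{\delta N})$. We rely on the following known results.

**Proposition 1.**

1. Under the ETH, 3-SAT has no $O^*(2^{o(N)})$ algorithm, even if each variable occurs in at most three clauses, each with at most three literals. Likewise, Vertex Cover on graphs with $m$ edges has no $O^*(2^{o(m)})$ algorithm. Both are standard consequences of the Sparsification Lemma [13].
2. Under the ETH, no $2^{o(k\log k)}$ algorithm decides whether a graph on $[k]\times[k]$ has a clique with one vertex in each row [14].
3. For all $d\ge3$ and $\varepsilon>0$, it is NP-hard to approximate a minimum hitting set of a $d$-uniform hypergraph within a factor of $d-1-\varepsilon$ [15].

### 2.2 Examples and Models

Features are binary. A *literal* is a feature $f$ or its negation $\neg f$. A *term*, or *partial example*, is a set of literals without a complementary pair. An *example* contains a literal of every feature. A term $T$ *applies* to an example $e$ if $T\subseteq e$. A literal $\ell$ *kills* $T$ if $\neg\ell\in T$, and a partial example kills $T$ if one of its literals does.

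A *$t$-term model* $M$ consists of terms $T_1,\dots,T_t$ and a function $g:2^{[t]}\to\{0,1\}$ that can be evaluated in polynomial time. It classifies $e$ as

$$M(e)=g(\{i: T_i\subseteq e\}).$$

We assume $t\geq1$. The model is *unate* if no feature occurs with both signs in its terms. Since $g$ is arbitrary, a unate model need not compute a monotone function.

For $P\subseteq[t]$, let $T_P=\bigcup_{i\in P}T_i$, and let $\Lambda_P$ be the set of literals that kill no $T_i$ with $i\in P$. For a partial example $\tau$, let $P(\tau)$ be the set of indices of the terms that $\tau$ does not kill. Thus $\tau\subseteq\Lambda_{P(\tau)}$.

### 2.3 Decision Trees, Sets, Lists and Ensembles

A *decision tree* (DT) queries features along a path from its root and returns the class at the leaf reached. It is *ordered* (an ODT) if all paths follow one order of the features. Its terms are the paths to the leaves of a chosen class with the fewest leaves, called the *minority leaves*.

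A *decision set* (DS) is a set of terms with a default class $b$. It returns $b$ if no term applies, and $1-b$ otherwise. A *decision list* (DL) is a sequence of *rules*, each consisting of a term and a class, where the last term is empty. It returns the class of the first rule that applies.

An *ensemble* is a collection of models of one type, with repetitions allowed, that classifies by majority. Its terms are those of its members. Ties may be resolved in any fixed way, and none occur in our reductions.

All these models are $t$-term models. So are weighted ensembles. So are multi-class ensembles, once the output is replaced by the indicator of the class to be explained.

## 3 Considered Problems and Parameters

A partial example $\tau$ is a *$c$-implicant* of $M$ if $M(e)=c$ for all examples $e\supseteq\tau$. The four explanation types of [1] are the following.

- A *local abductive explanation* (lAXp) for $e$ is an $M(e)$-implicant contained in $e$. We identify it with its set of features.
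- A *local contrastive explanation* (lCXp) for $e$ is a set $A$ of features such that some example of the other class agrees with $e$ outside $A$.
- A *global abductive explanation* (gAXp) for a class $c$ is a $c$-implicant.
- A *global contrastive explanation* (gCXp) for $c$ is a $(1-c)$-implicant.

We use the same abbreviations for the problems of finding an explanation of minimum cardinality, or reporting that none exists. Our lower bounds also hold for deciding whether there is an explanation of at most a given size.

The parameter is the total number $t$ of terms. In the notation of [1], it is at most *ens_size* · *mnl_size* for tree ensembles, and at most *ens_size* · *terms_elem* for ensembles of DSs or DLs.

## 4 Overview of Results

Each entry of Table 1 stands for an algorithm with that dependence on $t$ and a lower bound under the ETH in which $\Theta$ is replaced by $o$. The entries for the two local problems are the same for unate and for arbitrary models.

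| model | lCXp | gAXp, gCXp (unate) | gAXp, gCXp | lAXp |
|---|---|---|---|---|
| DS | $2^{\Theta(t)}$ (3, 12) | $2^{\Theta(t)}$ (9, 12) | $2^{\Theta(t)}$ (9, 12) | $2^{\Theta(t)}$ (9, 12) |
| DL | $2^{\Theta(t)}$ (3, 12) | $2^{\Theta(t)}$ (8, 12) | $2^{\Theta(t\log t)}$ (6, 14) | $2^{\Theta(t\log t)}$ (10, 15) |
| ensembles of DTs, ODTs, DSs or DLs | $2^{\Theta(t)}$ (3, 12) | $2^{\Theta(t)}$ (8, 12) | $2^{\Theta(t\log t)}$ (6, 14) | $2^{2^{\Theta(t)}}$ (3, 13) |

*Table 1: Optimal dependence on $t$. The numbers refer to the theorems giving the upper and the lower bound.*

## 5 Algorithmic Results

We begin with a standard dynamic program, which serves as a subroutine throughout.

**Lemma 2.** *Let $M$ be a $t$-term model. Suppose that each feature $f$ has a list of permitted choices among $f$, $\neg f$ and "unassigned", each of cost $0$ or $1$. In time $O^*(2^t)$ we can find, for every $K\subseteq[t]$, a cheapest permitted partial example that kills exactly the terms indexed by $K$, if one exists.*

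*Within the same time we can test whether a partial example $\rho$ is a $c$-implicant, and otherwise find an example $x\supseteq\rho$ with $M(x)\ne c$.*

*Proof.* Process the features one at a time, and keep a cheapest partial solution for each set of killed terms. For the second statement, permit exactly the examples that extend $\rho$, and evaluate $g([t]\setminus K)$ for every attainable $K$. ∎

**Theorem 3.** *For $t$-term models, lCXp can be solved in time $O^*(2^t)$, and lAXp in time $O^*(2^{2^{O(t)}})$.*

*Proof.* For lCXp, apply Lemma 2 to all examples, with cost $1$ for each literal outside $e$. Take the cheapest result whose class differs from $M(e)$.

For lAXp, rename literals so that $e$ is the all-one example. Divide the features into at most $3^t$ groups according to how they occur in each term. The terms depend on a group only through whether it is all one, all zero, or mixed. If an explanation fixes some but not all features of a group, the possible states of that group are "all one" and "mixed", whichever features are fixed. Hence some smallest explanation contains, from each group, nothing, only the first feature, or everything. Test these at most $3^{3^t}$ candidates with Lemma 2. ∎

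### 5.1 A Meta-Theorem for Functions of Few Terms

We first show that a known part of an implicant can be completed by branching, although there may be exponentially many groups of features. The set $\Lambda$ of allowed literals below consists of all literals for the global problems, and equals $e$ for lAXp.

**Lemma 4.** *Given a $t$-term model $M$, a class $c$, sets of literals $\tau_0$ and $\Lambda$, a set $P\subseteq[t]$ and an integer $d$, we can compute in time $O^*((t+1)^d2^t)$ a list of $c$-implicants contained in $\Lambda$ with the following property. If $\tau$ is a $c$-implicant with $\tau_0\subseteq\tau\subseteq\Lambda$, $P(\tau)=P$ and $|\tau|\le|\tau_0|+d$, then some member of the list has size at most $|\tau|$.*

*Proof.* We may assume that $\tau_0$ is a partial example contained in $\Lambda$. Define $M_P(x)=g(\{i\in P:T_i\subseteq x\})$. The models $M$ and $M_P$ agree on all examples that kill every term outside $P$.

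We explore a search tree of depth at most $d$, whose nodes are partial examples and whose root is $\tau_0$. At a node $\rho$, use Lemma 2 to test whether $\rho$ is a $c$-implicant of $M_P$.

- If it is, use Lemma 2 to find a smallest extension of $\rho$ within $\Lambda$ that kills every term outside $P$. If there is one, it is a $c$-implicant of $M$, and we add it to the list.
- If it is not, take $x\supseteq\rho$ with $M_P(x)\ne c$. For each $i\in P$ with $T_i\not\subseteq x$, choose $\ell_i\in T_i\setminus x$. Branch into those sets $\rho\cup\{\ell_i\}$ that are partial examples within $\Lambda$.

Let $\tau$ be as in the statement, so that it is also a $c$-implicant of $M_P$. Suppose that the second case occurs at a node $\rho\subseteq\tau$. We claim that some $\ell_i$ lies in $\tau$. Otherwise, overwrite $x$ with $\tau$ to obtain $x'$. Every term in $P$ that applies to $x$ applies to $x'$, because $\tau$ does not kill it. No other term in $P$ applies to $x'$, because $\ell_i\notin x'$. Thus $M_P(x')=M_P(x)\ne c$, a contradiction.

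Since $\ell_i\notin\rho$, some branch stays inside $\tau$ and reaches the first case within $d$ steps. There, $\tau$ itself is an admissible extension. ∎

The next lemma provides the starting point $\tau_0$. Its proof compares $\tau$ with an implicant that may disagree with any prescribed example, so it is specific to global explanations.

**Lemma 5.** *Let $\tau$ be a smallest $c$-implicant of a $t$-term model, and let $P=P(\tau)$. There is a set $Q\subseteq P$ such that $\tau_0=T_Q\cap\Lambda_P$ satisfies $\tau_0\subseteq\tau$ and $|\tau|\le|\tau_0|+2t$.*

*Proof.* Extend $\tau$ to a random example $x$ as follows. If exactly one literal of an unassigned feature lies in $T_P$, make that literal false. Assign all other unassigned features independently and uniformly. Let $Q\subseteq P$ index the terms that apply to $x$.

A literal of $T_Q\cap\Lambda_P$ is true in $x$ and lies in $T_P$, while its negation is not in $T_P$. By construction it belongs to $\tau$. As $\tau\subseteq\Lambda_P$, we obtain $\tau_0=T_Q\cap\tau$.

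For $i\in P$, let $w_i=|T_i\setminus\tau|$. Then $\Pr[i\in Q]\le2^{-w_i}$, and hence

$$\mathbb E\,|T_Q\setminus\tau|\le\sum_{i\in P}w_i2^{-w_i}\le t/2 .$$

Fix an $x$ with $|T_Q\setminus\tau|\le t/2$. For each term outside $Q$, add to $T_Q$ one literal of $x$ that kills it. The result determines which terms apply, so it is a $c$-implicant. Its size is at most $|\tau_0|+t/2+t$, and the lemma follows from the minimality of $\tau$. ∎

**Theorem 6.** *For $t$-term models, gAXp and gCXp can be solved in time $O^*(2^{O(t\log t)})$.*

*Proof.* For all $Q\subseteq P\subseteq[t]$, apply Lemma 4 with $\tau_0=T_Q\cap\Lambda_P$ and $d=2t$. By Lemma 5, a smallest implicant among those found is optimal. ∎

### 5.2 Unate Models

In a model without negations, fixing a few features to $0$ can make it unnecessary to fix many others to $1$. A smallest global explanation admits no such exchange. We show that this condition leaves only single-exponentially many candidates.

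Let $V$ be a finite set, and let $\sigma(x)\subseteq[t]$ for each $x\in V$. For $Y\subseteq V$ write $\sigma(Y)=\bigcup_{y\in Y}\sigma(y)$ and $\overline Y=V\setminus Y$. Given $X\subseteq V$ and $Y\subseteq\overline X$, call $x\in X$ *$Y$-redundant* if

$$\sigma(Y)\cup\sigma(x)=\sigma(Z)\quad\text{for some }Z\subseteq\overline X .$$

Call $X$ *stable* if, for every $Y\subseteq\overline X$, at most $|Y|$ elements of $X$ are $Y$-redundant.

**Lemma 7.** *In time $O^*(2^{O(t)})$ we can compute a list of at most $2^{O(t)}(|V|+1)$ subsets of $V$ that contains every stable set.*

*Proof.* We describe a deterministic polynomial-time decoder that reconstructs a stable set $X$ from advice. The list is obtained by trying all advice, and abandoning a branch as soon as it violates one of the bounds below.

The decoder maintains a set $C$ with $\overline X\subseteq C\subseteq V$, starting from $C=V$. It removes elements of $X$ from $C$ and finally outputs $V\setminus C$. Ties are broken by fixed orders on $V$ and on $2^{[t]}$.

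For $U\subseteq[t]$ and $D\subseteq V$, the *residuals of $D$ modulo $U$* are the sets $\sigma(x)\setminus U$ with $x\in D$. A residual is *irreducible in $D$* if it is not the union of the residuals of $D$ properly contained in it. Every residual is a union, possibly empty, of irreducible ones.

**Step 1: a greedy cover.** The advice supplies $S=\sigma(\overline X)$, and the decoder removes all $x$ with $\sigma(x)\not\subseteq S$. There is a set $Y\subseteq\overline X$ with $|Y|\le t$ and $\sigma(Y)=S$. All remaining elements of $X$ are $Y$-redundant, so now $|C\cap X|\le t$.

Let $U_0=\emptyset$. While $U_{i-1}\neq S$, the decoder picks $x\in C$ maximising $|\sigma(x)\setminus U_{i-1}|$, and one advice bit tells it whether $x\in X$. If so, it removes $x$ and picks again. Otherwise it sets $U_i=U_{i-1}\cup\sigma(x)$ and $r_i=|U_i\setminus U_{i-1}|$, and increases $i$. This takes at most $2t$ bits. For all later $i$, set $U_i=S$ and $r_i=0$.

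Each $U_i$ equals $\sigma(Y)$ for some $Y\subseteq\overline X$ with $|Y|\le i$. The greedy choice gives

$$r_1\ge r_2\ge\cdots,\qquad\sum_ir_i\le t,\qquad|\sigma(y)\setminus U_i|\le r_i\quad(y\in\overline X,\ i\ge1). \tag{2}$$

**Step 2: there are few small unions.** For $l\ge0$, let $B_l=U_{2^{l+1}}\setminus U_{2^l}$ and $b_l=2^lr_{2^l}$. By (2), we have $|B_l|\le b_l$ and $\sum_lb_l\le2t$. For $j\geq 0$ define

$$\Delta_j=\sum_{l\ge j}(l-j+2)\,2^{j-l}\,b_l .$$

Since $\sum_{d\ge0}(d+2)2^{-d}=6$, we have $\sum_j\Delta_j\le12t$.

Fix $j$ and let $m=2^j$. Let $\mathcal W_j$ be the family of sets $U$ with $U_m\subseteq U\subseteq S$ and $|U\cap B_l|\le m\,r_{2^l}=2^{j-l}b_l$ for all $l\ge j$. The decoder knows this family. The sets $B_l$ with $l\ge j$ partition $S\setminus U_m$, so (1) gives $|\mathcal W_j|\le2^{\Delta_j}$. By (2), $\mathcal W_j$ contains $U_m\cup\sigma(Y)$ for every $Y\subseteq\overline X$ with $|Y|\le m$.

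**Step 3: some small union leaves few irreducible residuals.** We claim that there is a set $Y\subseteq\overline X$ with $|Y|<2m$ and $\sigma(Y)\in\mathcal W_j$ such that $\overline X$ has at most

$$N_j=t\cdot2^{2\Delta_j/m}$$

irreducible residuals modulo $\sigma(Y)$.

Let $\mathcal U_i=\{U_m\cup\sigma(Y):Y\subseteq\overline X,\ |Y|\le i\}$. We have $|\mathcal U_0|=1$ and $|\mathcal U_m|\le2^{\Delta_j}$. Hence some $i<m$ satisfies $|\mathcal U_{i+1}|\le2^{\Delta_j/m}|\mathcal U_i|$.

We count the pairs $(U,R)$ in which $U\in\mathcal U_i$ and $R$ is an irreducible residual of $\overline X$ modulo $U$. Given such a pair, choose $v\in R$ that lies in no residual properly contained in $R$, and put $U'=U\cup R\in\mathcal U_{i+1}$. Let $y$ be the first element of $\overline X$ with $v\in\sigma(y)\subseteq U'$. Its residual contains $v$ and is contained in $R$, so it equals $R$.

Thus $R\subseteq\sigma(y)\setminus U_m$, where $y$ depends only on $U'$ and $v$. Moreover, $U=U'\setminus R$. By (2), there are at most $|\mathcal U_{i+1}|\cdot t\cdot2^{r_m}$ pairs. Some $U\in\mathcal U_i$ therefore occurs in at most $t\,2^{r_m+\Delta_j/m}$ of them. The claim follows because $r_m=b_j/m\le\Delta_j/m$.

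**Step 4: decoding in rounds.** The decoder performs one round for each $j=\lfloor\log t\rfloor,\dots,0$, again with $m=2^j$. We show that each round starts with $|C\cap X|\le4m$ and ends with $|C\cap X|<2m$. The first condition holds initially by Step 1, and later by the preceding round.

The advice supplies the set $U=\sigma(Y)\in\mathcal W_j$ from Step 3. The decoder repeatedly picks a residual modulo $U$ that is irreducible in the current $C$ and has not yet been picked in this round. One advice bit tells it whether this is a residual of $\overline X$. If it is not, the decoder removes all elements with this residual, since they belong to $X$.

There are at most $4m$ negative answers. A residual of $\overline X$ that is irreducible in $C$ is also irreducible in $\overline X$, so there are at most $N_j$ positive answers.

When no residual is left to pick, all irreducible residuals of $C$ are residuals of $\overline X$. The residual of each $x\in C\cap X$ is then a union of residuals of $\overline X$, so $x$ is $Y$-redundant. Stability gives $|C\cap X|\le|Y|<2m$.

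After the last round, at most one element of $X$ remains in $C$, and the advice names it.

**Step 5: counting the advice.** The answers in a round are determined by the positions of the negative ones. By (1) and $N_j\ge t\ge m$, there are at most $(4N_j/m)^{4m}$ possibilities. Including the choice of $U$, the logarithm of the number of possibilities in round $j$ is at most

$$9\Delta_j+4\cdot2^j\bigl(2+\log(t/2^j)\bigr).$$

These numbers sum to $O(t)$ over $0\le j\le\log t$. Step 1 has $2^{O(t)}$ possibilities, and the last element has $|V|+1$. ∎

**Theorem 8.** *For unate $t$-term models, gAXp and gCXp can be solved in time $O^*(2^{O(t)})$.*

*Proof.* Rename literals so that no term contains a negation. Let $V$ be the set of features and $\sigma(f)=\{i:f\in T_i\}$. The class of an example depends only on $\sigma(Z)$, where $Z$ is the set of features that it sets to $0$. Write $(O,X)$ for the partial example that sets $O$ to $0$ and $X$ to $1$.

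Let $(O,X)$ be a smallest $c$-implicant, and let $K=\sigma(O)$. We claim that $X$ is stable with respect to $\sigma_K(f)=\sigma(f)\setminus K$. Let $Y\subseteq\overline X$, and let $A$ be the set of $Y$-redundant elements, with witnesses $Z_x\subseteq\overline X$ for $x\in A$. Consider an example that extends $(O\cup Y,X\setminus A)$, and let $Z$ be its zero set. Then

$$Z'=(Z\setminus A)\cup\bigcup_{x\in Z\cap A}Z_x$$

contains $O$, avoids $X$, and satisfies $\sigma(Z')=\sigma(Z)$. So the example has class $c$. Hence $(O\cup Y,X\setminus A)$ is a $c$-implicant, and minimality gives $|A|\le|Y|$. This proves the claim.

Moreover, $(O',X)$ is a $c$-implicant for every $O'\subseteq\overline X$ with $\sigma(O')=K$. Indeed, adding $O$ to a zero set that contains $O'$ does not change the class.

The algorithm tries every $K\subseteq[t]$ and every $X$ in the list of Lemma 7 for $\sigma_K$. Using Lemma 2, it computes a smallest $O'\subseteq\overline X$ with $\sigma(O')=K$ and tests whether $(O',X)$ is a $c$-implicant. It returns the smallest implicant found. ∎

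### 5.3 DSs and DLs

For a single DS or DL, local abductive explanations also avoid the double exponential.

**Theorem 9.** *For DSs with $t$ terms, lAXp, gAXp and gCXp can be solved in time $O^*(4^t)$.*

*Proof.* We seek a smallest $c$-implicant within the set $\Lambda$ of allowed literals. The implicants for the default class are the partial examples that kill every term, so Lemma 2 handles this class.

For the other class, we recall the known argument (see [7]). Let $\tau$ be optimal. Choose an inclusion-minimal $Q\subseteq[t]$ such that some term in $Q$ applies to every example extending $\tau$. Then $\tau\subseteq\Lambda_Q$.

Suppose that $\ell\in(T_i\cap\Lambda_Q)\setminus\tau$ for some $i\in Q$. By minimality, there is an example extending $\tau$ to which $T_i$ applies and no other term in $Q$ does. Flipping $\ell$ gives an extension of $\tau$ to which no term in $Q$ applies, a contradiction. Hence $T_Q\cap\Lambda_Q\subseteq\tau$.

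Any other literal of $\tau$ concerns a feature absent from $T_Q$ and could be dropped. So $\tau=T_Q\cap\Lambda_Q$, and it suffices to test these $2^t$ candidates with Lemma 2. ∎

**Theorem 10.** *For DLs with $t$ rules, lAXp can be solved in time $O^*(2^{O(t\log t)})$.*

*Proof.* Assume that $e$ is the all-one example, and let $c=M(e)$. Call a rule *positive* if it applies to $e$, and *bad* if its class is not $c$. Let $\tau\subseteq e$ be a smallest explanation, and let $P=P(\tau)$.

For each rule that is not positive, choose a literal of $e$ that kills it. Let $N'$ be the set of all chosen literals, and let $N$ be the set of those chosen for rules in $P$. Then $N\cap\Lambda_P=\emptyset$, and $\tau\cup N$ kills all rules that are not positive.

For a positive bad rule $b$, consider the example that is $1$ exactly on $\tau\cup N\cup T_b$. It has class $c$, although $T_b$ applies. So it is classified by an earlier rule $h(b)$, which is positive and satisfies $T_{h(b)}\setminus T_b\subseteq\tau\cup N$. Put

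$$G=\bigcup_b\,(T_{h(b)}\setminus T_b),\qquad\tau_0=G\cap\Lambda_P ,$$

where $b$ ranges over the positive bad rules. Then $\tau_0=G\cap\tau$ and $G\subseteq\tau_0\cup N$.

Only positive rules apply to an example extending $\tau_0\cup N'$. If a positive bad rule $b$ applies to it, then so does the earlier rule $h(b)$. Hence $\tau_0\cup N'$ is an explanation for $e$, and $|\tau|\le|\tau_0|+t$.

It therefore suffices to try all of the at most $2^tt^t$ choices of $P$ and $h$, and to apply Lemma 4 with $\Lambda=e$ and $d=t$. ∎

## 6 Hardness Results

We now show that all these running times are optimal. To treat the different ensembles together, we describe them by polynomials.

### 6.1 From Polynomials to Ensembles

Identify a term with the function that is $1$ where the term applies and $0$ elsewhere. The *weight* of an expression $p=\sum_ic_iT_i$ with integer coefficients is $\sum_i|c_i|$. Constants are multiples of the empty term.

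Call an ensemble *simple* if each member computes a term or the complement of a term. Such a member can be written as a DS with one term, as a DL with at most two rules, or as an ODT with at most one minority leaf and any prescribed feature order. Lower bounds for simple ensembles, stated in the number of members, thus apply to all ensembles in Table 1.

**Lemma 11.** *Given $p=\sum_ic_iT_i$ of weight $w$, we can construct a simple ensemble with at most $2w+1$ members that classifies $e$ as $1$ if and only if $p(e)\ge1$. Its non-empty terms are among the $T_i$. The time is polynomial in $w$ and the size of $p$.*

*Proof.* Take $c_i$ copies of $T_i$ if $c_i>0$, and $|c_i|$ copies of its complement if $c_i<0$. Let $a$ be the number of complemented copies. The number of votes for $1$ minus the number of votes for $0$ is $2p+2a-w$. Adding $|2a-w+1|\le w+1$ suitable constant members changes this difference to $2p-1$. ∎

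The single-exponential lower bounds follow from the hitting set reduction of [1, Lemma 21].

**Theorem 12.** *Under the ETH, none of the four problems has an $O^*(2^{o(t)})$ algorithm for unate DSs or DLs with $t$ terms, or for unate simple ensembles with $t$ members.*

*Proof.* Given a graph with $m\geq1$ edges, regard each edge as a term of two positive literals. Their disjunction is a model of each required type with $t=O(m)$, by Lemma 11 in the case of ensembles. The vertex cover number equals the minimum size of an lAXp for the all-zero example, of an lCXp for the all-one example, and of a $0$-implicant. Apply Proposition 1(1). ∎

### 6.2 Local Explanations for Ensembles

**Theorem 13.** *Let $\alpha\ge1$ be a constant. Approximating lAXp within a factor of $\alpha$ is NP-hard for unate simple ensembles whose number $t$ of members is logarithmic in the number of features. Under the ETH, no algorithm achieves this factor for unate simple ensembles in time $O^*(2^{2^{o(t)}})$.*

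*Proof.* Fix an integer $d>\alpha+1$, and let $(V,\mathcal F)$ be a $d$-uniform hypergraph with $n$ vertices.

We first construct sets $S_1,\dots,S_q\subseteq V$ with $q=O(\log n)$ and the following property:

$(*)$ for every $A\subseteq V$ with $|A|\le d$ and every $v\in V\setminus A$, some $S_i$ contains $v$ and avoids $A$.

There are $n^{O(d)}$ pairs $(v,A)$, and a uniformly random set serves each with probability at least $2^{-d-1}$. The method of conditional expectations finds, in polynomial time, a set that serves at least this fraction of the pairs not yet served. So $O(\log n)$ sets suffice.

The features are the vertices in $V$ and the elements of $D=\{z_A:A\in\mathcal F\}$. Give the hyperedges distinct binary names of a common length $O(\log n)$, and define

$$D_{j,b}=\{z_A:\text{bit $j$ of the name of $A$ is $b$}\},\qquad S_i^*=\{z_A:A\cap S_i\ne\emptyset\}.$$

For a set $S$ of features, let $h(S)=1-\prod_{f\in S}f$. This indicates that some feature of $S$ is $0$. Put

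$$p=h(D)-\sum_jh(D_{j,0})\,h(D_{j,1})-\sum_{i=1}^q\bigl(h(S_i)-h(S_i^*)\bigr)^2 .$$

A product of negation-free terms is again such a term. So each summand expands into an expression of constant weight, and $p$ has weight $O(\log n)$. Lemma 11 gives a unate simple ensemble with $t=O(\log n)$ members.

We claim that an example with zero set $Z$ has class $1$ if and only if $Z=A\cup\{z_A\}$ for some $A\in\mathcal F$. We have $p\ge1$ exactly when $h(D)=1$ and both sums vanish. The conditions on $h(D)$ and the first sum say that $Z\cap D=\{z_A\}$ for a single hyperedge $A$. The second sum then vanishes exactly when $Z\cap V$ and $A$ meet the same sets $S_i$. In that case, $(*)$ applied to $A$ gives $Z\cap V\subseteq A$. In particular $|Z\cap V|\le d$, and $(*)$ applied to $Z\cap V$ gives equality. This proves the claim.

The all-one example has class $0$. By the claim, its local abductive explanations are exactly the feature sets that meet $A\cup\{z_A\}$ for all $A\in\mathcal F$. Every hitting set of $\mathcal F$ is such a set. Conversely, replacing each $z_A$ in an explanation by a vertex of $A$ gives a hitting set that is no larger. The reduction thus preserves approximation factors, and NP-hardness follows from Proposition 1(3).

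An $O^*(2^{2^{o(t)}})$ algorithm would take time $2^{n^{o(1)}}$ on these instances. Composed with the polynomial reduction from 3-SAT, it would contradict the ETH. ∎

### 6.3 Global Explanations for DLs and Ensembles

The next reduction uses negations to dictate how an explanation spends its budget. This rules out the exchanges behind Theorem 8.

**Theorem 14.** *Under the ETH, neither gAXp nor gCXp has an $O^*(2^{o(t\log t)})$ algorithm for DLs with $t$ rules or for simple ensembles with $t$ members.*

*Proof.* Let $\psi$ be a formula with $N$ variables as in Proposition 1(1). Let $\beta=\lfloor(\log N)/2\rfloor$. After adding unused variables, divide the variables into $k=\lceil N/\beta\rceil$ groups of size $\beta$.

For $i\in[k]$, let $\Gamma(i)$ consist of $i$ and the at most $6\beta$ other groups that share a clause with group $i$. Greedy colouring gives a colouring $\chi$ of the groups with $O(\beta^2)$ colours that is injective on every $\Gamma(i)$. Describe a literal of $\psi$ by the colour of its group, its position in the group, and its sign. The *shape* of a clause is the set of descriptions of its literals. There are $\beta^{O(1)}$ shapes.

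We use the following features:

- $x_{i,a}$ for $i\in[k]$ and $a\in\{0,1\}^\beta$;
- $s_\varphi$ for each shape $\varphi$;
- $u_1,\dots,u_k$;
- a set $H$ of $k+1$ further features.

There are three kinds of terms.

- For $i\in[k]$, the *row term* is $R_i=\{\neg x_{i,a}:a\in\{0,1\}^\beta\}$.
- For $i\in[k]$, the *witness term* $W_i$ contains $H$, the literal $u_i$, and $\neg u_{i'}$ for all $i'\neq i$. It also contains all $x_{i',a}$ with $i'\notin\Gamma(i)$, and $\neg s_\varphi$ for each $\varphi$ that is not the shape of a clause meeting group $i$.
- The *blocking terms* are $G_0=H\cup\{\neg s_\varphi:\varphi\text{ a shape}\}$ and
$$G_{\varphi,\gamma,a}=H\cup\{s_\varphi\}\cup\{x_{i,a}:\chi(i)=\gamma\}.$$
The latter is present whenever $\varphi$ contains a description with colour $\gamma$ whose position and sign are satisfied by $a$.

There are $\beta^{O(1)}2^\beta=o(k)$ blocking terms, and at most one witness term applies to any example.

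The DL lists the row terms with class $0$, the blocking terms with class $1$, the witness terms with class $0$, and finally the empty term with class $1$. The ensemble is obtained from Lemma 11 for

$$p=1+\sum_{G\text{ blocking}}G-\sum_iR_i-\sum_iW_i .$$

Both models have $t=O(k)$ and size polynomial in $N$. Both have the following properties.

(a) If a row term applies and no blocking term does, the class is $0$.

(b) If no row term applies, the class is $0$ exactly when a witness term applies and no blocking term does.

Let $\tau$ be a $1$-implicant of size at most $k$. Some feature of $H$ is unassigned by $\tau$. If $\tau$ did not kill $R_i$, we could satisfy $R_i$ and set this feature to $0$, contradicting (a). So $\tau$ kills all row terms, which forces

$$\tau=\{x_{1,a_1},\dots,x_{k,a_k}\}.$$

It remains to show that a partial example of this form is a $1$-implicant if and only if the assignment $(a_1,\dots,a_k)$ satisfies $\psi$.

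Suppose that the assignment falsifies a clause $C$ of shape $\varphi$, and let $i$ be a group meeting $C$. Set $H$, $u_i$ and $s_\varphi$ to $1$, and all other $u$- and $s$-features to $0$. Set $x_{i',a}=0$ exactly when $i'\in\Gamma(i)$ and $a\ne a_{i'}$. This example extends $\tau$, and $W_i$ applies to it. The only blocking terms that could apply are of the form $G_{\varphi,\gamma,a}$. For such a term, $a$ satisfies a literal of $C$ in a group $i'\in\Gamma(i)$ of colour $\gamma$. Then $a\ne a_{i'}$, so $x_{i',a}=0$ and the term does not apply. By (b), the example has class $0$.

Conversely, suppose that an example extending $\tau$ has class $0$. By (b), some $W_i$ applies and no blocking term does. All features of $H$ are $1$ and $G_0$ does not apply, so some $s_\varphi$ is $1$. By the definition of $W_i$, this $\varphi$ is the shape of a clause $C$ meeting group $i$. Assume that $a_{i'}$ satisfies a literal of $C$ in some group $i'$. Then $i'\in\Gamma(i)$, and all other groups of its colour lie outside $\Gamma(i)$. Their $x$-features are $1$ because $W_i$ applies. Since $x_{i',a_{i'}}\in\tau$, the blocking term $G_{\varphi,\chi(i'),a_{i'}}$ applies, a contradiction. So $C$ is falsified.

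Thus $\psi$ is satisfiable if and only if there is a $1$-implicant of size at most $k$. The $1$-implicants are the gAXps for class $1$ and the gCXps for class $0$. As $t\log t=O(N)$, the theorem follows. ∎

### 6.4 Local Explanations for DLs

For local explanations, the factor $\log t$ is necessary even without negations.

**Theorem 15.** *Under the ETH, lAXp has no $O^*(2^{o(t\log t)})$ algorithm for unate DLs with $t$ rules.*

*Proof.* Take a graph on $[k]\times[k]$ as in Proposition 1(2). Call an ordered pair $\pi=(\pi_1,\pi_2)$ of vertices *compatible* if its vertices are equal, or are adjacent and in different rows. Let $\mu\geq k^2$ be the number of compatible pairs.

We use a feature $z_\pi$ for each compatible pair, and two disjoint sets $H_1,H_2$ of $\mu+1$ further features each. For $s\in\{1,2\}$ and $i,j\in[k]$, define the terms

$$G^s_j=H_s\cup\{z_\pi:\pi_s\text{ is not in column }j\},\qquad B^s_i=H_s\cup\{z_\pi:\pi_s\text{ is not in row }i\}.$$

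The DL lists the $G$-terms with class $1$, the $B$-terms with class $0$, and the empty term with class $1$. It has $4k+1$ rules and classifies the all-one example $e$ as $1$.

A feature set $A$ is an lAXp for $e$ if and only if every $B$-term $B$ has a $G$-term $G$ with $G\setminus B\subseteq A$. Sufficiency is immediate. For necessity, consider the example that is $1$ exactly on $A\cup B$.

Let $|A|\le\mu-k^2$. Then $A$ contains neither $H_1$ nor $H_2$, so the term serving $B^s_i$ must be $G^s_{\alpha_s(i)}$ for some $\alpha_s(i)\in[k]$. We have

$$G^s_j\setminus B^s_i=\{z_\pi:\pi_s\text{ is in row $i$ and not in column }j\}.$$

For given maps $\alpha_1,\alpha_2:[k]\to[k]$, the features required in $A$ are therefore all $z_\pi$ except those with

$$\pi=\bigl((i,\alpha_1(i)),\,(i',\alpha_2(i'))\bigr)\quad\text{for some }i,i'\in[k].$$

At most $\mu-k^2$ features are required if and only if all $k^2$ of these pairs are compatible. The pairs with $i=i'$ are compatible exactly when $\alpha_1=\alpha_2$. The remaining pairs are then compatible exactly when the vertices $(i,\alpha_1(i))$ form a clique. So $e$ has an lAXp of size at most $\mu-k^2$ if and only if the graph has the required clique. ∎

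## 7 Conclusion

We have determined, under the ETH, how the cost of smallest explanations depends on the number of rules in decision sets, decision lists, and tree and rule ensembles. Three different growth rates occur. The widest gap lies between global and local abductive explanations for ensembles. Both problems ask for a shortest implicant, but requiring it to agree with a given example raises the cost by a full exponential, even if any constant approximation factor is accepted.

Two questions remain. The constant in the exponent of Lemma 7 is large, and we do not know whether global explanations of unate models can be found in time $O^*(2^t)$. We also do not know the best approximation factor, as a function of $t$, that is achievable for local abductive explanations of ensembles in single-exponential time.
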